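# Switching Costs and the Size of an Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banks and Sundaram showed that no real-valued index is optimal in discounted Bandit problems with a constant positive switching cost. We let the index of an arm be a vector or a string of bits, and let the choice of arm be any function of the indices. For every switching cost $c>0$ and discount factor $\rho\in(0,1)$, no continuous index of finite dimension is optimal, even with two arms. If rewards range over $[0,R]$ with $R>30c(1-\rho)$, an index that loses at most $\varepsilon$ needs at least $\varepsilon^{-4+o(1)}$ bits, or as many continuous coordinates, as $\varepsilon\to0$. Without switching costs, $\log_2(1/\varepsilon)+O(1)$ bits suffice. For bits, the exponent 4 is exact when the number of arms is fixed and each arm becomes constant within a fixed, sufficiently large number of pulls.

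**Keywords:** Bandit problems, switching costs, Gittins index, multidimensional indices, informational size.

## 1 Introduction

The theorem of Gittins and Jones (1974) makes two assertions about a discounted Bandit with independent arms. Everything that matters about an arm for the current decision can be compressed into one number, and the best arm is the one whose number is largest. Banks and Sundaram (1994) proved that these assertions cannot both survive a switching cost, even a constant one. Their argument shows that the arms cannot be consistently *ranked*. It leaves open whether they can still be *compressed*. Perhaps a few numbers per arm, combined by a more elaborate rule, would do.

This paper shows that compression fails as well, and measures the failure. We allow an index to be any summary of a single arm, and the decision to be any function of the summaries and of the arm in use. For every switching cost $c>0$ and discount factor $\rho\in(0,1)$, no continuous summary with finitely many coordinates yields optimal decisions. This holds even for two finite-state arms whose expected rewards are martingales and whose uncertainty is resolved in three pulls.

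The main result is quantitative. Suppose rewards range over $[0,R]$, and a switch costs less than one thirtieth of the largest lifetime payoff $R/(1-\rho)$. Then, up to logarithmic factors, an index that loses at most $\varepsilon$ must have $\varepsilon^{-4}$ bits, or $\varepsilon^{-4}$ continuous coordinates. The bound on bits is attained, again up to logarithmic factors, when the number of arms is fixed and each arm becomes constant within a fixed number of pulls. For a fixed number of arms of unrestricted duration we obtain a polynomial upper bound, whose exponent tends to 4 as $\rho\to0$.

Work following Banks and Sundaram has largely asked what a real-valued index can still achieve; see the survey of Jun (2004). Asawa and Teneketzis (1996) attach a continuation index and a switching index to each state, and obtain a partial description of optimal play. Niño-Mora (2008) computes these indices efficiently. Li and Liu (2021) extend the non-existence theorem to an undiscounted target-reaching problem, and show that an index strategy is within a constant factor of optimal there. We know of no earlier lower bound on the dimension or length of an index under switching costs. The question is in the spirit of Mount and Reiter's (1974) study of the size of message spaces.

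The idea of the proof is as follows. Take two arms that deteriorate so quickly that each is pulled once per round. The order of play in a round determines which arm is in use when the next round begins. The advantage of being on one arm rather than the other is capped at the switching cost, and the cap is a nonlinearity. Three rounds apply it three times. We use the first application to compute an inner product, the second to let each arm look up an entry in a table held by the other, and the third to multiply the two entries. Looking up one of $\ell$ entries shrinks payoff differences by about $\ell^{-1/2}$, but the two lookups together compare matrices with $\ell^2$ entries. This accounts for the exponent 4.

Several tools are borrowed. Comparing two matrices through a random row and a random column is the device of Ambainis (1996). Our table lookup uses a Fourier expansion into ridge functions, as in Barron (1993); Li, Wang and Woodruff (2019) use a closely related encoding on the Boolean cube. The use of the Borsuk–Ulam theorem to bound dimension follows DeVore, Howard and Micchelli (1989). The upper bound combines the multilevel estimator of Beck, Jentzen, Kleinberg and Kruse (2023) with the derandomization of Babai and Kimmel (1997).

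Section 2 describes the model and defines generalized indices. Section 3 proves the non-existence theorem, and Section 4 proves the upper bound.

## 2 Bandit Problems

### 2.1 The Framework

A Bandit has a set $N=\{1,\dots,n\}$ of arms. Arm $i$ is a triple $F_i=(X_i,r_i,Q_i)$, consisting of a Borel state space, a bounded measurable reward function, and a transition kernel. One arm is pulled in each period. It pays its current reward and moves according to its kernel, while the other arms do not move. Pulling an arm other than the one in use costs $c$. Payoffs are discounted by $\rho\in(0,1)$.

A *position* is a pair $(x,j)$, where $x$ is the vector of states and $j$ is the arm in use. We put $j=0$ if no arm is yet in use. Let $x^i$ be the random vector of states after a pull of arm $i$. The value function satisfies

$$V(x,j)=\Phi_j(U(x)),\qquad U_i(x)=r_i(x_i)+\rho\,EV(x^i,i), \tag{2.1}$$

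where $\Phi_j(u)=\max_{i\in N}\{u_i-c\mathbf 1[i\ne j]\}$.

The *shortfall* of arm $i$ at $(x,j)$ is $V(x,j)-U_i(x)+c\mathbf 1[i\neq j]$. We use two standard facts. A strategy loses at least the shortfall of its first choice. If all its choices have shortfall at most $\zeta$, it loses at most $\zeta/(1-\rho)$.

An arm has *depth at most $h$* if, from any state, it almost surely reaches an absorbing state within $h$ pulls. It is a *learning arm* if $r(x)=\int r(x')\,Q(dx'|x)$ for all $x$, as is the case when $r$ is a posterior mean. We write $\mathcal B(n,R,h)$ for the class of $n$-armed Bandits with rewards in $[0,R]$ and arms of depth at most $h$. When $h=\infty$, depth is unrestricted.

The following persistence property is in the spirit of Asawa and Teneketzis (1996).

**Lemma 1** *Suppose arm $i$ is optimal at $(x,j)$, and a pull moves it with certainty to a state with the same reward $r$. Then arm $i$ is also optimal at the resulting position $(x',i)$.*

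**Proof:** Suppose an optimal strategy $\pi$ at $(x',i)$ begins with another arm. Let $\tau\in[1,\infty]$ be the period in which it first returns to $i$, and call the preceding play the excursion. Let $Y$ be the expected discounted payoff of the excursion, net of its switching costs and of the cost of returning. Let $Z$ be the expected discounted payoff from period $\tau+1$ on, and put $\phi=E\rho^\tau$. Then $V(x',i)=Y+\phi r+Z$.

From $(x,j)$ one may make the excursion, pull $i$ twice, and then follow $\pi$. Since arm $i$ is optimal at $(x,j)$,

$$Y+\phi r+\rho(\phi r+Z)\le V(x,j)\le r+\rho(Y+\phi r+Z).$$

Thus $Y+\phi r\le r+\rho Y$.

From $(x',i)$ one may pull $i$, make the excursion while ignoring the outcome of that pull, and follow $\pi$ from period $\tau+1$. This earns at least $r+\rho Y+Z$, because the return cost counted in $\rho Y$ covers any extra switch in period $\tau+1$. It therefore earns at least $V(x',i)$. ◊

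In particular, if an optimal arm $i$ is in an absorbing state, then $U_i(x)=r_i(x_i)/(1-\rho)$. For any absorbed arm, $U_i(x)$ is at least this large. Hence:

$$\text{replacing }U_i(x)\text{ by }\frac{r_i(x_i)}{1-\rho}\text{ for any set of absorbed arms leaves }\Phi_j(U(x))\text{ unchanged.} \tag{2.2}$$

### 2.2 Generalized Indices

**Definition:** *A generalized index is a pair $(\lambda,g)$. The function $\lambda$ assigns a label $\lambda(x,F,s)$ in some set $\Lambda$ to an arm $F$ in state $x$, where $s\in\{0,1\}$ records whether the arm is in use. In each period, the rule $g:\Lambda^n\times\{0,\dots,n\}\to N$ selects an arm from the current labels and the identity of the arm in use.*

The index is *$\varepsilon$-optimal* on a class of Bandits if the resulting strategy loses at most $\varepsilon$ from every position of every Bandit in the class. It is *optimal* if this holds with $\varepsilon=0$. We consider three ways in which it may be simple.

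1. It is *ordinal* if $\Lambda$ is linearly ordered and $g$ always selects an arm with a maximal label.
2. It has *length $b$* if $|\Lambda|\le2^b$.
3. It is *continuous of dimension $k$* if $\Lambda=\mathbb R^k$ and, for each fixed finite state space and each $x$ and $s$, the label is continuous in the rewards and transition probabilities.

The indices of Banks and Sundaram are ordinal. In the other two cases $g$ is arbitrary. Some regularity of $\lambda$ is needed in the third case, since one real number can otherwise encode an entire finite arm.

### 2.3 Two Benchmarks

When $c=0$, the Gittins–Jones theorem says that an arm is optimal exactly when its Gittins index is maximal. That index is ordinal, and continuous of dimension one. It can also be made short (compare Glazebrook, 1982).

Indeed, in per-period units the index lies in $[0,R]$, and adding $\zeta$ to all rewards of an arm raises it by $\zeta$. An arm whose index is within $\zeta$ of the maximum thus becomes optimal after a change that moves the payoff of every strategy by at most $\zeta/(1-\rho)$. Its shortfall is at most that amount. Rounding down to multiples of $(1-\rho)^2\varepsilon$ therefore gives an $\varepsilon$-optimal index of length $\log_2(1/\varepsilon)+O(1)$.

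At the other extreme, suppose $R\le c(1-\rho)$. Then it is optimal never to switch, and the value of keeping an arm forever is a sufficient label. So the condition on $R$ in the next theorem is necessary, up to its numerical constant.

## 3 The Non-Existence of a Small Index

**Theorem 1** *Let $c>0$, $\rho\in(0,1)$, $n\ge2$ and $R>30c(1-\rho)$. Let $T$ be the least positive integer with $R(1-\rho^T)^2\ge30c(1-\rho)$. There are $C_0,\varepsilon_0>0$, depending only on $c,\rho,R$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and a generalized index is $\varepsilon$-optimal on the finite-state Bandits in $\mathcal B(n,R,3T)$, then:*

*(a) it is not ordinal;*

*(b) if it has length $b$, then $b\ge C_0\,\varepsilon^{-4}/\log^{16}(1/\varepsilon)$;*

*(c) if it is continuous of dimension $k$, then $k\ge C_0\,\varepsilon^{-4}/\log^{16}(1/\varepsilon)$.*

*If 30 is replaced by 450 in both places, the conclusions hold even when $\varepsilon$-optimality is required only for learning arms.*

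Part (a) contains the theorem of Banks and Sundaram. Taking $R$ large enough that $T=1$, and letting $\varepsilon\to0$ in part (c), we obtain:

**Corollary 1** *For every $c>0$ and $\rho\in(0,1)$, no continuous index of finite dimension is optimal, even on two-armed Bandits with finite-state learning arms of depth at most three.*

The proof has three parts. Claims 1–3 construct a family of two-armed Bandits, for an auxiliary discount factor $\beta\in(0,1)$. Claims 4 and 5 move the family into the required domain. We then show that an index must distinguish many of its members.

Rescale payoffs so that $c=1$. Write $v_+=\max\{v,0\}$ and $\kappa(v)=\max\{-1,\min\{1,v\}\}$. When the two arms are in states $x$ and $y$, define the *incumbency advantage*

$$\Delta(x,y)=V(x,y,1)-V(x,y,2).$$

By (2.1),

$$\Delta=\max\{U_1,U_2-1\}-\max\{U_1-1,U_2\}=\kappa(U_1-U_2). \tag{3.1}$$

Call an arm *layered* if it has the following form. Its states are divided into layers $0,1,2,3$. A pull in layer $t\le2$ leads to layer $t+1$, and the states of layer 3 are absorbing. Each state has a *score* $f(x)\in[-3,3]$, and

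$$r(x)=\frac{27-8t+f(x)}{1-\beta}\ \text{ in layer }t\le2,\qquad r(x)=\frac{3+(1-\beta)^2f(x)}{1-\beta}\ \text{ in layer }3.$$

Rewards lie in $[0,30/(1-\beta)]$. Whatever the scores, each reward exceeds every reward in a later layer, of either arm, by at least $2/(1-\beta)$.

**Claim 1** *Let two layered arms be in states $x,y$ of the same layer $t$, and let $x',y'$ be their independent successors. With discount factor $\beta$,*

$$\Delta(x,y)=\begin{cases}\kappa\big(f(x)-f(y)\big),&t=3,\\[2pt] \kappa\big(f(x)-f(y)-\beta^2E\Delta(x',y')\big),&t\le2.\end{cases}$$

**Proof:** The case $t=3$ follows from (2.2) and the calculation in (3.1).

Next suppose the arm in use is one layer ahead of the other, whose reward is $r$. We show that switching is optimal. Consider a strategy that first makes $\tau\in[1,\infty]$ pulls of the leading arm, with rewards $r_0,r_1,\dots$. Modify it to pull the lagging arm once, then make those $\tau$ pulls, and continue as before from period $\tau+1$. The gain in rewards is

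$$(1-\beta)\sum_{s<\tau}\beta^s(r-r_s)\ge2.$$

The added switching cost is at most $1+\beta+\beta^{\tau+1}-\beta^\tau\le2$. So the modified strategy is at least as good.

For $x,y$ in layer $t\le2$, it follows that

$$U_1(x,y)=r(x)+\beta\big(r(y)-1\big)+\beta^2EV(x',y',2),$$

and symmetrically for $U_2$. Subtract, and apply (3.1). ◊

Call a function of $(x,y)$ *separable* if it has the form $\varphi(x)+\psi(y)$. We write $\simeq$ for equality up to a separable function. Separable terms can be cancelled by the choice of scores.

**Claim 2** *Fix the transitions out of layer $t\le2$, and all data of later layers. Suppose $E\Delta(x',y')\simeq H(x,y)$ on layer $t$, with $|H|\le1$. For any functions $a(x)$ and $a'(y)$ with values in $[-1,1]$, the scores in layer $t$ can be chosen so that*

$$\Delta(x,y)=\kappa\big(a(x)+a'(y)-\beta^2H(x,y)\big).$$

**Proof:** Write $E\Delta(x',y')-H(x,y)=\varphi(x)+\psi(y)$. This sum is at most 2 in absolute value. Shift a constant between the two terms so that $\sup\varphi=-\inf\varphi$. Then $|\varphi|\le2$ and $|\psi|\le2$. Give the first arm the scores $\beta^2\varphi+a$ and the second arm the scores $-\beta^2\psi-a'$, and apply Claim 1. ◊

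Fix $d\ge1$. Let $P=\{0,1\}^d$, and let $\mathcal M=[-1,1]^{P\times P}$. For matrices indexed by $P\times P$, put

$$\langle M,M'\rangle=4^{-d}\sum_{p,q}M(p,q)M'(p,q),\qquad \|M\|=4^{-d}\sum_{p,q}|M(p,q)|.$$

**Claim 3** *There are finite layered arms $A(M)$ and $B(M',\theta)$, for $M,M'\in\mathcal M$ and $\theta\in[-1,1]$, such that at their initial states*

$$\Delta=\gamma_d\big(\langle M,M'\rangle-\theta\big),\qquad \gamma_d=\frac{\beta^6}{2^{14}\,d^4\,2^{d/2}}. \tag{3.2}$$

*The arms $A(M)$ have a common state space, and their rewards and transition probabilities are continuous in $M$.*

**Proof:** We build the layers from last to first. Put

$$m=4d,\qquad W=4d\,2^{d/2},\qquad \eta=\frac{\beta^2}{8m^3},\qquad \delta=\frac{\beta^2\eta}{4W}.$$

Then $\gamma_d=\beta^2\delta/2$.

*Layer 3.* The first arm has states $\xi\in\{0,\dots,m+1\}$, with scores $\xi/m-1$. The second has states $\xi'\in\{0,\dots,m\}$, with scores $\xi'/m$. By Claim 1,

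$$\Delta=-1+(\xi-\xi')_+/m.$$

*Layer 2: an inner product.* The states of the two arms are pairs $(u,\sigma)$ and $(u',\sigma')$ in $\{-1,0,1\}^m\times\{-1,0,1\}$.

The first arm draws $i$ uniformly from $\{1,\dots,m\}$. It moves to each of $\xi=i-1$ and $\xi=i+1$ with probability $(1+u_i)/4$, and otherwise to $\xi=i$. The second arm draws $i'$ uniformly from the same set. It moves to $\xi'=i'$ with probability $(1+u'_{i'})/2$, and otherwise to $\xi'=0$. Then

$$E\big[(\xi-\xi')_+\mid i,\xi'\big]=(i-\xi')_++\tfrac14(1+u_i)\mathbf 1[\xi'=i].$$

The expectation of the first term depends only on $u'$. So the expected value of $\Delta$ at the successors is, up to a separable function,

$$\frac1{8m^3}\sum_i(1+u_i)(1+u_i')\simeq\frac{u\cdot u'}{8m^3}.$$

By Claim 2 we can arrange that, in layer 2,

$$\Delta=\kappa(\sigma+\sigma'-\eta\,u\cdot u'). \tag{3.3}$$

*Layer 1: two lookups.* The states are pairs $(p,z)$ and $(q,z')$, where $p,q\in P$ and $z,z':P\to\{-1,1\}$. We think of $p,q$ as addresses and of $z,z'$ as tables.

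Expand a table as $z(q)=\sum_{w\in P}\hat z(w)(-1)^{w\cdot q}$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_w|\hat z(w)|\le2^{d/2}$. For integers $0\le v\le d$, comparing first and second differences shows that

$$(-1)^v=1-\sum_{l=0}^{d-1}a_l\,(v-l)_+,\qquad a_0=2,\quad a_l=4(-1)^l\ \ (l\ge1).$$

Hence $z(q)=z(0)-\sum_{w,l}\hat z(w)a_l\,(w\cdot q-l)_+$, and the absolute values of the coefficients sum to at most $W$.

Draw $(w,l)$ with probability $|\hat z(w)a_l|/W$, and let $\sigma$ be the sign of its coefficient. Assign any remaining probability to $(w,l,\sigma)=(0,0,1)$. This law depends only on $z$, and

$$E\big[\sigma\,(w\cdot q-l)_+\big]=\frac{z(0)-z(q)}{W}\quad\text{for every }q\in P. \tag{3.4}$$

Let $(w',l',\sigma')$ be drawn in the same way from $z'$.

Define two vectors of length $2d$. The vector $e(w,l)$ consists of $w$, then $l$ entries $-1$, then $d-l$ zeros. The vector $e^*(q)$ consists of $q$, then $d$ ones. Thus $e(w,l)\cdot e^*(q)=w\cdot q-l$. Each arm tosses a fair coin to decide whether to *answer* or to *ask*, and moves to the following state of layer 2.

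| | answer | ask |
|---|---|---|
| first arm, from $(p,z)$ | $\big((\sigma e(w,l),\mathbf 0),\ \sigma\big)$ | $\big((\mathbf 0,e^*(p)),\ 0\big)$ |
| second arm, from $(q,z')$ | $\big((\mathbf 0,\sigma'e(w',l')),\ \sigma'\big)$ | $\big((e^*(q),\mathbf 0),\ 0\big)$ |

If both arms ask, (3.3) equals 0. If both answer, it equals $(\sigma+\sigma')/2$, whose expectation is separable. If the first answers and the second asks, it equals

$$\sigma\,\kappa\big(1-\eta(w\cdot q-l)\big)=\sigma-\eta\sigma\,(w\cdot q-l)_+.$$

By (3.4), the expectation of this is $\eta z(q)/W$ plus a function of $z$ alone. The fourth case is symmetric.

So the expected value of $\Delta$ at the successors is $\eta\big(z(q)+z'(p)\big)/(4W)$, up to a separable function. Claim 2, with $a=1$ and $a'=0$, gives in layer 1

$$\Delta=\kappa\big(1-\delta(z(q)+z'(p))\big)=1-\frac\delta2\big(1+z(q)\big)\big(1+z'(p)\big). \tag{3.5}$$

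The second equality holds because $z(q)$ and $z'(p)$ are $\pm1$.

*Layer 0: a row and a column.* The states are $M$ and $(M',\theta)$. The first arm draws $p$ uniformly, and then a table $z$ with independent entries of mean $Ez(q)=M(p,q)$. The second draws $q$ uniformly, and then a table $z'$ with independent entries of mean $Ez'(p)=M'(p,q)$.

The expectation of (3.5) is then $-(\delta/2)\langle M,M'\rangle$, up to a separable function. Claim 2, with $a=0$ and $a'=-\gamma_d\theta$, gives (3.2). The cap does not bind, because $2\gamma_d<1$.

To obtain $A(M)$ and $B(M',\theta)$, keep only the indicated state in layer 0. Only the data at this initial state depend on $M$. Its transition probabilities are polynomial in $M$, and the score supplied by Claim 2 is affine in $M$. ◊

The arms just built deteriorate. The next claim replaces deterioration by the failure of good news to arrive.

**Claim 4** *Let $\beta\in(0,1)$, $\omega=(1-\beta)/15$ and $\beta'=\beta(1-\omega)$. Each finite layered arm for discount factor $\beta'$ can be transformed into a finite learning arm of depth three, with rewards in $[0,450/(1-\beta)]$. At the original states, two transformed arms discounted by $\beta$ have the same value function as the two original arms discounted by $\beta'$.*

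**Proof:** Let $R'=30/(1-\beta')$, so that $R'\le30/(1-\beta)$. For each non-absorbing state $x$, add an absorbing *success state*, with reward $\bar r(x)$. A pull at $x$ now leads there with probability $\omega$, and otherwise follows the original kernel.

Define the new rewards $\hat r$ backwards. In layer 3 put $\hat r=r(1-\beta)/(1-\beta')$. In earlier layers, with expectations under the original kernel, put

$$\bar r(x)=15\big[r(x)-(1-\omega)E\hat r(x')\big],\qquad \hat r(x)=\omega\bar r(x)+(1-\omega)E\hat r(x').$$

The result is a learning arm, and

$$\hat r(x)+\frac{\beta\omega\,\bar r(x)}{1-\beta}=r(x). \tag{3.6}$$

Original rewards in successive layers differ by at least $R'/15$. Induction therefore gives $0\le\hat r\le r$ and $R'\le\bar r\le15R'$.

Suppose the arm in use has reached a success state with reward $v$, while the other arm is in an original state. We show that the value is $v/(1-\beta)$, which staying forever attains. Let $\bar V=v/(1-\beta)$ while the other arm is in an original state, and $\bar V=\max\{v,v'\}/(1-\beta)$ once it is in a success state with reward $v'$. It suffices to check that no pull, even free of switching costs, gives reward plus $\beta E\bar V$ greater than $\bar V$.

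This is clear for a pull of an absorbed arm, since $v\ge R'$. By (3.6), a pull of the other arm at a non-absorbing state $y$ gives

$$\max\Big\{\hat r(y)+\frac{\beta v}{1-\beta},\ r(y)+\frac{\beta'v}{1-\beta}\Big\}\le\frac v{1-\beta}.$$

Now suppose both arms are in original states. By (3.6) and the preceding paragraph, pulling a non-absorbed arm is worth $r+\beta'EV$, with the expectation under the original kernel. By (2.2), an absorbed arm may be valued at $\hat r/(1-\beta)=r/(1-\beta')$. These are the equations of the original problem, so backward induction shows that the values agree. ◊

**Claim 5** *Let $\beta=\rho^T$. In each arm, replace every non-absorbing state by a deterministic chain of $T$ copies, the last of which makes the original transition. Multiply all rewards by $(1-\rho)/(1-\beta)$. When every arm is absorbed or at the start of a chain, the new Bandit discounted by $\rho$ has the same value as the original Bandit discounted by $\beta$.*

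**Proof:** By Lemma 1, an arm that is optimal at such a position remains optimal for $T$ consecutive pulls. So some optimal strategy plays in blocks of length $T$. Strategies of this kind correspond to strategies of the original Bandit, with the same payoffs. ◊

**Proof of Theorem 1:** Put $\beta=\rho^T$. Apply Claim 3 and then Claim 5. The resulting arms have depth at most $3T$, and rewards between 0 and $30(1-\rho)/(1-\beta)^2\le R$.

For the assertion about learning arms, apply Claim 3 with $\beta'$ in place of $\beta$ (also in the definition of $\gamma_d$), and then Claims 4 and 5. The transformation in Claim 5 preserves the learning property, and the bound on rewards holds with 450 in place of 30.

In either case we keep the names $A(M)$ and $B(M',\theta)$. Both transformations preserve the initial value of $\Delta$, and continuity in $M$. Since $|\Delta|<1$, equations (3.1) and (3.2) give, at the initial states,

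$$U_1-U_2=\gamma_d\big(\langle M,M'\rangle-\theta\big). \tag{3.7}$$

If $n>2$, add arms that always pay zero. By (2.2), it is never optimal to leave arm 1 or arm 2 for one of these, so (3.7) is unaffected. The layer-0 rewards ensure that $\max\{U_1,U_2\}\ge1$. An added arm $i$ therefore has $U_i=\rho(\max\{U_1,U_2\}-1)$, and has shortfall at least 1 when no arm is in use.

Suppose $\varepsilon<\gamma_d/4$, and let $\lambda(M)$ be the label of $A(M)$ when it is idle at its initial state. We show that

$$\|M-\tilde M\|\ge\tfrac12\quad\Longrightarrow\quad\lambda(M)\ne\lambda(\tilde M). \tag{3.8}$$

Let $M'$ be the entrywise sign of $M-\tilde M$, and let $\theta$ be the average of $\langle M,M'\rangle$ and $\langle\tilde M,M'\rangle$. Take $B(M',\theta)$ as the second arm, with no arm in use. The difference (3.7) is at least $\gamma_d/4$ when the first arm is $A(M)$, and at most $-\gamma_d/4$ when it is $A(\tilde M)$. The rule $g$ must choose arm 1 in the first case and arm 2 in the second. Only the first label can differ between the two cases, which proves (3.8).

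*Part (a).* Let $M$ be the matrix of ones, and let $\lambda_+$ and $\lambda_-$ be the idle labels of $B(M,0)$ and $B(-M,0)$. For an ordinal index, (3.7) forces

$$\lambda(M)\ge\lambda_+\ge\lambda(-M)\ge\lambda_-\ge\lambda(M).$$

Then $\lambda(M)=\lambda(-M)$, contradicting (3.8).

*Part (b).* Put $D=4^d$. By Hoeffding's inequality, at most a fraction $e^{-D/8}$ of all $\pm1$ matrices differ from a given one in fewer than $D/4$ entries. Greedy selection gives at least $e^{D/8}$ such matrices, any two of which differ in at least $D/4$ entries. By (3.8) their labels are distinct. Hence $b\ge D/8$.

*Part (c).* Suppose $k\le D/2$, and number the entries of a matrix $1,\dots,D$. For a unit vector $v\in\mathbb R^{k+1}$, the polynomial $p_v(t)=\sum_{i=0}^kv_it^i$ has at most $k$ roots. So the $(D-k)$-th largest of $|p_v(1)|,\dots,|p_v(D)|$ is positive. By continuity and compactness, it is bounded below by some $\zeta>0$ independent of $v$.

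Let $M(v)$ have entries $\kappa(p_v(t)/\zeta)$. The map $v\mapsto M(v)$ is continuous and odd, and $\|M(v)\|\ge1/2$. The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ takes equal values at some pair of antipodal points. Hence $\lambda(M(v))=\lambda(-M(v))$ for some $v$, contradicting (3.8). Thus $k>D/2$.

Finally, take $\varepsilon_0=\gamma_1/8$, and let $d$ be the largest integer with $\varepsilon<\gamma_d/4$. Then $d=O(\log(1/\varepsilon))$. The inequality $\varepsilon\ge\gamma_{d+1}/4$ shows that $4^d$ is at least a positive constant times $\varepsilon^{-4}/(d+1)^{16}$. This gives (b) and (c). ◊

## 4 The Sharpness of the Exponent

**Theorem 2** *Fix $c>0$, $\rho\in(0,1)$, $R>0$, $n\ge2$ and $1\le h\le\infty$. As $\varepsilon\to0$, there is an $\varepsilon$-optimal index on $\mathcal B(n,R,h)$ of length*

$$O\big(\varepsilon^{-4}\log^{6nh+2}(1/\varepsilon)\big)\ \text{ if }h<\infty,\qquad O\big(\varepsilon^{-4-\nu}\log^2(1/\varepsilon)\big)\ \text{ if }h=\infty,$$

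*where*

$$\nu=\frac{8\log\big(8n/(1-\sqrt\rho)\big)}{\log(1/\rho)}.$$

We first estimate $U$ from a simulation that each arm can run separately. We then replace the random simulation by a deterministic label.

The estimator is that of Beck et al. (2023), which builds on the multilevel Monte Carlo method (see Giles, 2008). We use different sample sizes and treat absorbed arms separately. Sample bounds close to $\varepsilon^{-2}$ for nested expectations of fixed depth appear in Syed and Wang (2023). We give a full proof because we need the pattern of draws to be fixed in advance.

Let $\mathbf h=(h_1,\dots,h_n)$, and consider vectors $x$ from which each arm $i$ is almost surely absorbed within $h_i$ pulls. If $h=\infty$, all $h_i$ are infinite and there is no restriction on $x$. Write $\mathbf h^i$ for $\mathbf h$ with its $i$-th entry reduced by one. Put $U_i^{\mathbf h}(x)=r_i(x_i)/(1-\rho)$ if $h_i=0$, and $U_i^{\mathbf h}(x)=U_i(x)$ otherwise. By (2.1) and (2.2),

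$$U_i^{\mathbf h}(x)=r_i(x_i)+\rho\,E\,\Phi_i\big(U^{\mathbf h^i}(x^i)\big)\qquad\text{whenever }h_i\ge1. \tag{4.1}$$

Set

$$\bar R=\frac R{1-\rho},\qquad\alpha=\sqrt\rho,\qquad K=\frac{8n}{(1-\alpha)^2},\qquad J=4nK,\qquad m_s=\lceil Ks^2\rho^{-s}\rceil.$$

Define random vectors $Z^l(x,\mathbf h)\in\mathbb R^n$ recursively, starting with $Z^0=0$. For $l\ge1$, put $Z_i^l=r_i(x_i)/(1-\rho)$ if $h_i=0$. Otherwise put

$$Z_i^l(x,\mathbf h)=r_i(x_i)+\rho\sum_{t=1}^{l-1}\frac1{m_{l-t}}\sum_{s=1}^{m_{l-t}}\Big[\Phi_i\big(Z^t(y_{ts},\mathbf h^i)\big)-\Phi_i\big(Z^{t-1}(y_{ts},\mathbf h^i)\big)\Big]. \tag{4.2}$$

Here the $y_{ts}$ are independent draws of $x^i$, and every recursive call uses fresh randomness.

**Claim 6** *The estimator satisfies $E\|Z^l(x,\mathbf h)-U^{\mathbf h}(x)\|_\infty^2\le\bar R^2\rho^l$. With $H=\sum_ih_i$, it draws at most $\rho^{-l}\Gamma(l,H)$ transitions, where $\Gamma(l,H)=(J(l+1)^3)^H$ for finite $H$, and $\Gamma(l,\infty)=(2J)^l$.*

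**Proof:** We prove the error bound by induction on $l$. It holds for $l=0$, since $0\le U_i^{\mathbf h}\le\bar R$. For $l\ge1$, coordinates with $h_i=0$ are exact.

The function $\Phi_i$ is 1-Lipschitz in the maximum norm, and $\Phi_i(0)=0$. So the mean of (4.2) telescopes to $r_i(x_i)+\rho E\Phi_i(Z^{l-1}(x^i,\mathbf h^i))$. By (4.1), each coordinate has bias at most $\rho\bar R\alpha^{l-1}=\bar R\alpha^{l+1}$.

The brackets in (4.2) are independent, and a bracket at level $t$ has $L^2$ norm at most $2\bar R\alpha^{t-1}$. Hence

$$\operatorname{Var}Z_i^l\le4\bar R^2\sum_{t=1}^{l-1}\frac{\rho^t}{m_{l-t}}\le\frac{8\bar R^2\rho^l}K=\frac{(1-\alpha)^2\bar R^2\rho^l}n.$$

Summing the variances over coordinates and adding the bias, we find that the root mean square error is at most $(1-\alpha)\bar R\alpha^l+\bar R\alpha^{l+1}=\bar R\alpha^l$.

Let $C(l,H)$ be the largest number of draws for given $l$ and $H$. We show by induction on $l$ that $1+C(l,H)\le\rho^{-l}\Gamma(l,H)$. No draws are made if $l=0$ or $H=0$. Otherwise, since $m_s\le2Ks^2\rho^{-s}$,

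$$\begin{aligned}1+C(l,H)&\le1+n\sum_{t=1}^{l-1}m_{l-t}\big[1+C(t,H-1)+C(t-1,H-1)\big]\\&\le\rho^{-l}\Big[1+J\sum_{t=1}^{l-1}(l-t)^2\,\Gamma(t,H-1)\Big].\end{aligned}$$

For finite $H$, the last bracket is at most $1+Jl^3\Gamma(l,H-1)\le\Gamma(l,H)$. For $H=\infty$, the bound $J\ge32$ gives $J\sum_{s\ge1}s^2(2J)^{-s}\le0.6$. The bracket is then at most $1+0.6(2J)^l\le(2J)^l$. ◊

**Proof of Theorem 2:** Put $\zeta=(1-\rho)\varepsilon/4$. Round all rewards down to multiples of $(1-\rho)\zeta$. This changes each $U_i$ by at most $\zeta$. Run the estimator on the rounded Bandit with $\mathbf h=(h,\dots,h)$, taking the least $l$ with $\bar R^2\rho^l\le\zeta^2/(4n)$.

By Claim 6 and Markov's inequality, with probability at least $1-1/(4n)$ every coordinate of $Z^l$ is within $2\zeta$ of the true $U$. Let $\chi$ be the lowest-numbered maximizer of $Z_i^l-c\mathbf 1[i\ne j]$. Then

$$\Pr(\chi\text{ has shortfall greater than }4\zeta)\le\frac1{4n}. \tag{4.3}$$

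The pattern of draws in (4.2) is deterministic. Each transition of arm $i$ starts from $x_i$, or from the outcome of a predetermined earlier transition of that arm. The draws of arm $i$ therefore form a tree of fixed shape, whose law depends only on $(x_i,F_i)$. The trees of different arms are independent.

Call the list of rounded rewards on the $i$-th tree the $i$-th *sketch*. Then $\chi$ is a fixed function of $j$ and the $n$ sketches. By Claim 6, each sketch can be written in $S$ bits, where

$$S=O\big(\varepsilon^{-2}\log^{3nh+1}(1/\varepsilon)\big)\ \text{ if }h<\infty,\qquad S=O\big(\varepsilon^{-2-\nu/2}\log(1/\varepsilon)\big)\ \text{ if }h=\infty.$$

We remove the randomness by the method of Babai and Kimmel (1997); see Fischer, Oshman and Zwick (2016) for the case of several parties. Fix $i$. Each choice of $j$, of an arm $a$, and of the other $n-1$ sketches determines a set of values of the $i$-th sketch on which $\chi=a$. There are at most $n(n+1)2^{(n-1)S}$ such sets.

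Draw $L$ independent copies of the $i$-th sketch. By Hoeffding's inequality, the empirical frequency of a given set differs from its probability by more than $1/(4n^2)$ with probability at most $2e^{-L/(8n^4)}$. So for a suitable $L=O(S)$, some list of $L$ sketches is accurate to within $1/(4n^2)$ on all these sets. Choose the lexicographically first such list. It depends only on $i$ and $(x_i,F_i)$, and is measurable in $x_i$.

The label of an arm consists of these lists, one for each number $i\in N$ that the arm might carry. Its length is $nLS=O(S^2)$.

The rule $g$ takes the $i$-th list from the $i$-th label. It computes the law that $\chi$ would have if the sketches were drawn independently and uniformly from these lists, and selects a most probable arm $a$. Under that law, $a$ has probability at least $1/n$.

Now replace the empirical laws by the true ones, one arm at a time. Each replacement changes the probability of $a$ by at most $1/(4n^2)$. Its true probability is therefore at least $3/(4n)$. By (4.3), arm $a$ has shortfall at most $4\zeta$. This holds at every position, so the strategy loses at most $4\zeta/(1-\rho)=\varepsilon$. ◊

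Theorems 1 and 2 together give:

**Corollary 2** *Under the hypotheses of Theorem 1, fix $h$ with $3T\le h<\infty$. The least length of an $\varepsilon$-optimal index on $\mathcal B(n,R,h)$ is $\varepsilon^{-4+o(1)}$ as $\varepsilon\to0$.*

For $h=\infty$, the least length lies between $\varepsilon^{-4+o(1)}$ and $\varepsilon^{-4-\nu+o(1)}$. For fixed $n$, $\nu\to0$ as $\rho\to0$, so no exponent above 4 is valid for all discount factors even on this larger class. We have not determined the exponent for unrestricted depth at a given $\rho$. Nor have we proved an upper bound uniform in $n$, or a matching upper bound on continuous dimension.
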